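# Stable Invitations in Random Instances: A Sharp Incentive Threshold for Deterministic Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

An organizer chooses guests from $n$ agents, each of whom names friends who must attend and enemies who must not. Lee and Shoham proved that no mechanism for this problem is both stable and strategy-proof, and asked what becomes possible when stability is relaxed. We answer this for sparse random instances in which agents are indifferent to the size of the event and name, on average, $\alpha\ge0$ friends and $\beta>0$ enemies. We measure a mechanism by the expected fraction of unstable agents and by an average agent's expected gain from her best misreport.

Deterministic mechanisms can make both quantities vanish as $n\to\infty$ if and only if $(\alpha+\beta)x\le1$, where $x\in(0,1)$ solves $x=e^{-\alpha(1-x)-\beta x}$. With enemies only, the condition is $\beta\le e$. The impossibility holds regardless of running time. In contrast, an exponential-time randomized mechanism makes both quantities vanish for all fixed $\alpha,\beta$, while exact strategy-proofness always forces a constant expected fraction of unstable agents.

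## 1 Introduction

Suppose that a host is drawing up the guest list for a large reception. Some people will come only if certain friends do, and some refuse to share a room with certain rivals. The host wants a *stable* invitation: everyone invited is willing to come, and nobody left out would like to join. She has to ask people for their constraints, and they may lie in order to be invited.

Lee and Shoham [1] formalized this as the General Stable Invitation Problem (GSIP). They showed that a stable invitation need not exist, and that two mutual enemies suffice to make stability incompatible with strategy-proofness. They proposed allowing small violations of stability and asked how to design strategy-proof mechanisms under that relaxation.

In two-sided matching, a similar small counterexample is known to be misleading: in large random markets with short preference lists, almost nobody can manipulate a stable mechanism. We ask whether invitations behave in the same way. We consider agents who care only about who attends, and who name each other independently at random, with $\alpha$ friends and $\beta>0$ enemies per agent on average. The answer is governed by one number,
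$$\lambda=(\alpha+\beta)x,\qquad\text{where } x\in(0,1) \text{ solves } x=e^{-\alpha(1-x)-\beta x}.$$

If $\lambda\le1$, a few rounds of best responses give a deterministic mechanism under which almost all agents are stable and almost none can gain by lying. Our main result is the converse. **If $\lambda>1$, then under every deterministic mechanism a constant fraction of the agents, in expectation, are unstable or can lie their way into an event that they want to attend.** We assume nothing about the mechanism's running time or symmetry, and we consider only lies told by one agent for her own benefit.

This failure is not caused by a shortage of nearly stable invitations. They exist with high probability for all $\alpha,\beta$, and a suitable lottery over them leaves an average agent almost nothing to gain in expectation. Thus $\lambda=1$ is exactly the point beyond which the organizer needs randomization. We also show that strategy-proofness has to be relaxed along with stability, at every density.

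Section 2 reviews earlier work. Section 3 introduces the model, describes its nearly stable invitations, and proves the impossibility and easiness results. Section 4 summarizes them and lists open questions.

## 2 Related Work

The closest work is that of Lee and Shoham [1], whose model extends the single-activity case of group activity selection (Darmann et al. [2]). Lee and Vassilevska Williams [3] study its parameterized complexity. The impossibility in [1] concerns exact stability and exact strategy-proofness on all instances. It does not constrain a mechanism that may fail for a few agents or on rare instances.

Our question follows the literature on large matching markets. Immorlica and Mahdian [4] and Kojima and Pathak [5] show that the fraction of agents who can manipulate a stable mechanism vanishes in random markets with short lists. Kuwahara and Sugano [6] quantify the worst-case instability forced by group strategy-proofness in matching. In voting, Friedgut et al. [7] and Isaksson et al. [8] prove average-case impossibility theorems with inverse-polynomial manipulation probabilities. We do not know of an earlier sharp density threshold for the existence of nearly stable, nearly strategy-proof mechanisms.

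With enemies only, stable invitations are the kernels of a digraph. In general they are the fixed points of a Boolean network, and the underlying combinatorial transition is known. The constant $e$ appears in Karp and Sipser [9] and in Holroyd and Martin [10], and the overlap recursion we use is of the kind introduced by Derrida and Pomeau [11]. Wang et al. [12] compute the expected number of kernels, in the language of logic programs. Marcus et al. [13] compute the first two moments of the number of fixed points of sparse networks and describe their separation into distant clusters. Our Lemma 2 is a robust form of that separation. These works do not consider incentives.

We also borrow several techniques. Lemma 3 uses the overlap gap method of Gamarnik and Sudan [14]. Lower bounds on the probability of a path without jumps were used with this method by Gamarnik et al. [15] and by Huang and Sellke [16]. The method ordinarily excludes only algorithms that are insensitive to their input, whereas a strategy-proof mechanism may react arbitrarily to the reports of uninvited agents. Lemmas 4 and 5 close this gap. Our lottery modifies the exponential mechanism of McSherry and Talwar [17], and its analysis adapts the small subgraph conditioning of Robinson and Wormald [18].

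## 3 Random Stable Invitation Problem

### 3.1 Definitions and Notation

**Definition 1.** Let $N=\{1,\dots,n\}$ be the set of agents. An *invitation* is a subset of $N$. A *list* is a pair $L=(F,R)$ of disjoint subsets of $N$, the acceptance set (friends) and the rejection set (enemies). It *names* the members of $F\cup R$, and it *accepts* an invitation $S$ if $F\subseteq S$ and $R\cap S=\emptyset$. An *instance* is a tuple $I=(L_1,\dots,L_n)$ in which no agent names herself. Put
$$\Phi_I(S)=\{i: L_i\text{ accepts }S\}.$$
Agent $i$ is *unstable* at $S$ if $i\in S\triangle\Phi_I(S)$. The invitation is *$\delta$-stable* if at most $\delta n$ agents are unstable.

This is GSIP with simple preferences, and an unstable agent is one for whom individual rationality or envy-freeness fails. The empty list accepts every invitation. We call $(\emptyset,\{j\})$ the *single rejection* of $j$.

**Definition 2.** Fix constants $\alpha\ge0$ and $\beta>0$, and put $c=\alpha+\beta$. In the *random instance*, independently for each ordered pair $i\ne j$, agent $i$ names $j$ as a friend with probability $\alpha/n$, as an enemy with probability $\beta/n$, and otherwise does not name $j$.

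Here $\alpha$ and $\beta$ are mean set sizes, whereas in [1] they are maximum sizes. Throughout, $n$ is large, and "whp" means with probability tending to one. Put $p_0=e^{-c}/2$. We use two comparisons repeatedly.

- **Loops.** A *free list* is drawn as above, except that it may also name its owner. The *looped instance* consists of $n$ independent free lists. Conditioned on nobody naming herself, an event of probability at least $p_0$, it is the random instance. Upper bounds on probabilities therefore transfer from the looped instance at the cost of a factor $1/p_0$.
- **Emptying.** Let $I^i$ be $I$ with $i$'s list made empty. It has the law of $I$ conditioned on $L_i$ being empty, again an event of probability at least $p_0$. So if $i,j$ are distinct uniformly random agents, any property that holds whp for $(I,i,j)$ also holds whp for $(I^i,i,j)$.

Suppose that $S$, $S'$ and $S\cap S'$ have sizes $sn$, $s'n$ and $zn$. Up to $O(1/n)$, the probabilities that a random list accepts $S$, and that it accepts both $S$ and $S'$, are
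$$f(s)=e^{-\alpha(1-s)-\beta s},\qquad G(s,s',z)=e^{-\alpha(1-z)-\beta(s+s'-z)}.$$
The function $f$ is convex, with $f(0)>0$ and $f(1)<1$. It therefore has a unique fixed point $x$ in $[0,1]$, and $0<x<1$. Define
$$\lambda=cx,\qquad g(z)=G(x,x,z)=xe^{-c(x-z)}.$$
Let $y$ be the least fixed point of $g$ in $[0,x]$, and put $D=2(x-y)$.

The function $g$ is increasing and strictly convex, with $g(x)=x$ and $g'(x)=\lambda$. If $\lambda\le1$, then $g(z)>z$ on $[0,x)$, so $y=x$. If $\lambda>1$, its only fixed points are $y<x$, and $g(z)<z$ between them. Since $\ln(g(x^2)/x^2)=\alpha(1-x)^2+\beta x^2>0$, we have $y>x^2$. Hence
$$\lambda>1\quad\Longrightarrow\quad D>0\ \text{ and }\ 0<1-2x+y<1-x. \tag{1}$$

### 3.2 Examples

**Example 1 (Mutual enemies [1]).** Suppose that $i$ and $j$ reject each other and name nobody else. A stable invitation contains exactly one of them. If the excluded agent reports the empty list, stability forces the organizer to invite her and exclude her rival.

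**Example 2 (Where the threshold lies).** If $\alpha=0$, then $\lambda e^\lambda=\beta$, so $\lambda>1$ exactly when $\beta>e$. For any $c>2$, the condition $\lambda>1$ is equivalent to $f(1/c)>1/c$, that is, to
$$\alpha<\frac{c(\ln c-1)}{c-2}.$$
If agents name ten people on average, then $\lambda>1$ when fewer than about $1.63$ of them are friends.

### 3.3 The Non-strategic Case

We first describe the nearly stable invitations of a random instance. Such invitations depend on the lists, and the following lemma deals with this dependence.

A *labeling* is a map $\tau:N\to\Sigma$, where $\Sigma$ is a fixed finite set. Write $\tau'\sim\tau$ if the two labelings use each label equally often, and let $\operatorname{dist}$ denote Hamming distance. A ball of radius $\delta n$ contains at most $e^{h(\delta)n}$ labelings, where $h(\delta)\to0$ as $\delta\to0$.

**Lemma 1.** *For each labeling $\tau$, let $\Psi(\tau)$ be a random labeling whose law depends only on the $\sim$-class of $\tau$. Then for every set $\mathcal T$ of labelings,*
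$$\Pr[\exists\tau\in\mathcal T:\operatorname{dist}(\tau,\Psi(\tau))\le\delta n]\le (n+1)^{|\Sigma|}e^{h(\delta)n}\max_{\tau\in\mathcal T}\Pr[\exists\tau'\sim\tau:\operatorname{dist}(\tau',\Psi(\tau))\le\delta n].$$

*Proof.* For $\tau\in\mathcal T$, the hypothesis gives
$$\sum_{\tau'\sim\tau}\Pr[\operatorname{dist}(\tau',\Psi(\tau'))\le\delta n]=\mathbb E\,\big|\{\tau'\sim\tau:\operatorname{dist}(\tau',\Psi(\tau))\le\delta n\}\big|.$$
The set on the right has at most $e^{h(\delta)n}$ members. Sum over the at most $(n+1)^{|\Sigma|}$ classes that meet $\mathcal T$. ∎

Our impossibility proof follows two special kinds of agents.

**Definition 3.** Fix an integer $m\ge2$. An agent is *picky* if she has exactly $m$ enemies and no friends. She is a *probe* if her list is the single rejection of a picky agent. Let $U_I$ and $Q_I$ be the sets of picky agents and of probes. Put
$$u=e^{-c}\beta^m/m!,\qquad b_m=\beta e^{-c}u\,(1-2x+y)^m.$$

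**Lemma 2.** *For every $m\ge2$ and $\eta>0$ there are $\delta,\kappa>0$ such that, for large $n$, the following holds with probability at least $1-e^{-\kappa n}$. Any two $\delta$-stable invitations $S,S'$, possibly equal, satisfy:*

*(a) $|S|=(x\pm\eta)n$ and $|U_I\cap S|=(u(1-x)^m\pm\eta)n$.*

*(b) Either $|S\triangle S'|\le\eta n$, or both $|S\triangle S'|=(D\pm\eta)n$ and $|Q_I\setminus(S\cup S')|=(b_m\pm\eta)n$.*

*Proof.* Work in the looped instance. Regard a quadruple $\tau=(S,S',U,Q)$ of arbitrary subsets of $N$ as a labeling, and let
$$\Psi(\tau)=\big(\Phi_I(S),\ \Phi_I(S'),\ U_I,\ \{i:L_i\text{ is the single rejection of a member of }U\}\big).$$
The labels in $\Psi(\tau)$ are independent across agents. Their law depends only on the $\sim$-class of $\tau$, because the law of a free list is invariant under permutations of $N$. If $S$ and $S'$ are $\delta$-stable, then $(S,S',U_I,Q_I)$ is within distance $2\delta n$ of its image.

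Let $V(\tau)=(s,s',z,v_1,v_2,v_3)$ be the sizes, divided by $n$, of
$$S,\quad S',\quad S\cap S',\quad U\cap S,\quad U\cap S\cap S',\quad Q\setminus(S\cup S').$$
Then $\mathbb E\,V(\Psi(\tau))=\Theta(V(\tau))+O(1/n)$, where
$$\Theta(V)=\big(f(s),\ f(s'),\ G(s,s',z),\ u(1-s)^m,\ u(1-s-s'+z)^m,\ \beta e^{-c}v_2\big).$$
For the last coordinate, note that the single rejection of $j$ accepts neither invitation exactly when $j\in S\cap S'$.

Fix $\zeta>0$, and let $\mathcal T$ consist of the labelings with $\|V-\Theta(V)\|_\infty\ge\zeta$. Apply Lemma 1 with radius $2\delta n$, where $\delta<\zeta/4$. The event on its right side requires a coordinate of $V(\Psi(\tau))$ to deviate from its mean by at least $\zeta/3$. By Hoeffding's inequality this has probability at most $12e^{-2\zeta^2n/9}$. For small enough $\delta$, the whole bound is exponentially small.

Outside this exceptional event, every pair of $\delta$-stable invitations gives a vector with $\|V-\Theta(V)\|_\infty<\zeta$. On the compact set $\{V\in[0,1]^6:z\le s\}$, every fixed point of the continuous map $\Theta$ has $s=s'=x$, $z\in\{x,y\}$ and $v_1=u(1-x)^m$. If $z=y$, it also has $v_3=b_m$. By compactness, $V$ is as close to a fixed point as we wish once $\zeta$ is small. Since $|S\triangle S'|=(s+s'-2z)n$, the lemma follows. ∎

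Part (a) takes care of the organizer's attendance objective. Whp, every $o(1)$-stable invitation has size $xn+o(n)$, and so does a maximum stable invitation if one exists.

### 3.4 The Strategic Case

#### 3.4.1 Definitions and Notation

**Definition 4.** A *deterministic mechanism* maps reported instances to invitations, and a *randomized mechanism* maps them to lotteries over invitations. A mechanism may depend on $n,\alpha,\beta$. Agent $i$ is *happy* with $S$ if $i\in S$ and her true list accepts $S$. Her *gain* at $I$ is the largest increase in her probability of being happy that she can obtain by changing her report while the others report truthfully. A mechanism is *strategy-proof* if all gains are zero at all instances.

For the random instance and a uniformly random agent $i$, define the *instability* and the *manipulability* of a mechanism $M$ by
$$\operatorname{inst}(M)=\Pr[i\text{ is unstable at }M(I)],\qquad \operatorname{man}(M)=\mathbb E[\text{gain of }i\text{ at }I].$$

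As in [1], the best misreport may depend on the other agents' lists. For deterministic $M$, the manipulability is the expected fraction of agents who are not happy but can become happy by lying.

#### 3.4.2 Impossibility Result (Exact Strategy-proofness)

Relaxing stability alone does not help, even for very sparse instances.

**Theorem 1.** *For all $\alpha\ge0$ and $\beta>0$, every strategy-proof mechanism, deterministic or randomized, has $\operatorname{inst}(M)\ge\beta e^{-4c}/4-o(1)$.*

*Proof.* Call $\{i,j\}$ an *isolated pair* if one of them has the single rejection of the other, the other has the empty list, and nobody else names either. Isolated pairs are disjoint, and their expected number is $(\beta e^{-4c}+o(1))n$. Given the other lists, the two orientations of an isolated pair are equally likely.

Fix the other lists, and consider the instance in which $i$ and $j$ reject each other, as in Example 1. They cannot both be happy, so one of them, say $j$, is happy with probability at most $1/2$. By strategy-proofness, if $j$ reports the empty list, the outcome contains $j$ and omits $i$ with probability at most $1/2$. In that reported instance, every other outcome makes $i$ or $j$ unstable. Averaged over the two orientations, an isolated pair therefore contains an unstable agent with probability at least $1/4$. ∎

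The expected number of pairs of mutual enemies is bounded, so this argument does not apply when a few agents are allowed to gain. We now turn to that case.

#### 3.4.3 Impossibility Result (Deterministic Mechanisms)

**Theorem 2.** *If $\lambda>1$, there are $\delta_0>0$ and $n_0$, depending only on $\alpha$ and $\beta$, such that every deterministic mechanism for $n\ge n_0$ agents satisfies*
$$\operatorname{inst}(M)+\operatorname{man}(M)\ge\delta_0.$$

Suppose that the theorem is false. Then, along a sequence of values of $n$ tending to infinity, there are deterministic mechanisms $M$ with $\operatorname{inst}(M)\to0$ and $\operatorname{man}(M)\to0$. We assume this, and $\lambda>1$, in Lemmas 3–5, and we take all limits along the sequence. By Markov's inequality there are $\delta_n\to0$ such that $M(I)$ is whp $\delta_n$-stable for $I$. Call an instance *good* if it has this property.

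For fixed $m$, define the set of *pivotal* probes and its expected density by
$$P_I=\{i\in Q_I:\ |M(I)\triangle M(I^i)|>Dn/4\},\qquad \pi_n=\mathbb E|P_I|/n.$$
We show that near-stability forces $\pi_n$ to be large, and that near-strategy-proofness forces it to be small.

**Lemma 3.** *There is $\gamma>0$, depending only on $\alpha$ and $\beta$, such that for every $m\ge2$,*
$$\liminf\pi_n\ge\gamma\,u(1-x)^m.$$

*Proof.* **Step 1: constants.** Let $\Delta=S\triangle S'$. A list accepts exactly one of $S,S'$ if it names exactly one member of $\Delta$ and its constraints outside $\Delta$ are satisfied. For a free list this has probability at least
$$|\Delta|\,\frac cn\Big(1-\frac cn\Big)^{|\Delta|}\big(f(|S|/n)-o(1)\big).$$
Since $cf(x)=\lambda>1$, we can choose $\varepsilon\in(0,D/4)$ and $\lambda'>1$ such that
$$\Pr[\text{a free list accepts exactly one of }S,S']\ge\lambda'|\Delta|/n \tag{2}$$
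whenever $|S|=(x\pm\varepsilon)n$ and $|\Delta|\le\varepsilon n$. Choose $\theta\in(0,1)$ close enough to $1$ that $(1-\theta)\lambda'>-\ln\theta$. None of $\varepsilon,\lambda',\theta$ depends on $m$.

Now fix $m$, and put
$$\varphi=\tfrac12\beta p_0^2\,u(1-x)^m,\qquad \eta=\min\{\varepsilon,\ \tfrac12u(1-x)^m\}.$$
Note that $\varphi\le 1$. Take $\delta,\kappa$ from Lemma 2. Choose $t>0$ so small that
$$t<\min\{\delta,\kappa\},\qquad 2\sqrt t\le 1/e,\qquad (1-t)(1-\theta)\lambda'\ge-\ln\theta.$$
Let $T=2\lfloor tn/2\rfloor$.

**Step 2: a random walk on instances.** For $U\subseteq N$, let $\mathcal A(U)$ consist of the empty list and the single rejections of members of $U$. A step of the walk picks a uniformly random agent $i$. If $L_i\in\mathcal A(U_I)$, it redraws $L_i$ as a free list conditioned to lie in $\mathcal A(U_I)$. Otherwise it does nothing.

No list in $\mathcal A(U_I)$ makes its owner picky. Hence $U_I$ never changes, and no agent comes to name herself. Each step redraws a list from its conditional law, so the walk is reversible for the law of the random instance. Start it from that law, and call the successive instances $I_0,\dots,I_T$.

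Call a step from $I$ to $I'$ *smooth* if both instances are good and $|M(I)\triangle M(I')|\le Dn/2$. If a step of agent $i$ moves the outcome by more than $Dn/2$, then $i\in P_I\cup P_{I'}$, by the triangle inequality through $M(I^i)$. A step is therefore smooth with probability at least $1-2\pi_n-o(1)$.

Let $W$ be the transition operator with all non-smooth steps deleted. It is self-adjoint on $L^2$ of the stationary law. Since $T$ is even, Jensen's inequality for the spectral measure of the unit vector $\mathbf 1$ gives $\langle\mathbf1,W\mathbf1\rangle^T\le\langle\mathbf1,W^T\mathbf1\rangle$. Hence
$$1-2\pi_n-o(1)\le\Pr[\text{all }T\text{ steps are smooth}]^{1/T}. \tag{3}$$

**Step 3: along a smooth walk the outcome stays close to its start.** Suppose that all steps are smooth and that $I_0$ satisfies the conclusion of Lemma 2. Each $I_k$ differs from $I_0$ in at most $tn$ lists. Thus $M(I_k)$ is $(\delta_n+t)$-stable, and hence $\delta$-stable, for $I_0$. Its distance from $M(I_0)$ is therefore at most $\eta n$ or at least $(D-\eta)n$. A smooth step cannot cross this gap, because $\eta<D/4$.

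It follows that $(M(I_0),M(I_T),U_{I_0})$ belongs to
$$\mathcal T=\big\{(S,S',U):\ |S|=(x\pm\varepsilon)n,\ \ |S\triangle S'|\le\varepsilon n,\ \ |U\cap S|\ge\tfrac12u(1-x)^mn\big\}.$$

**Step 4: staying close is exponentially unlikely.** Let $B$ be the set of agents picked during the walk. It is independent of $I_0$. Given the past, each step repeats an earlier pick with probability at most $t$, so
$$\Pr[|B|<T/2]\le2^Tt^{T/2}\le e^{-T}.$$
Fix $B$ with $T/2\le|B|\le T$. Given $B$, the instance $I_T$ is distributed as the result of one redraw for each $i\in B$ whose list lies in $\mathcal A(U_{I_0})$.

To apply Lemma 1, take a looped instance $I$ and give each agent an independent infinite sequence of spare free lists. For an arbitrary set $U$, define $L_i^U$ as follows. If $i\in B$ and $L_i\in\mathcal A(U)$, it is her first spare list that lies in $\mathcal A(U)$. Otherwise it is $L_i$. Set
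$$\Psi(S,S',U)=\big(\Phi_I(S),\ \{i:L_i^U\text{ accepts }S'\},\ U_I\big).$$
The labels are independent across agents, and the law of each depends only on the $\sim$-class of $(S,S',U)$ and on whether the agent lies in $B$. Conditioned on $I$ having no loops, the pair consisting of $I$ and $(L_i^{U_I})_{i\in N}$ has the law of $(I_0,I_T)$. Under this coupling, the triple found in Step 3 is within distance $2\delta_nn$ of its image.

Fix $(S,S',U)\in\mathcal T$, and let $X$ count the agents who lie in exactly one of the first two sets of $\Psi(S,S',U)$. An agent outside $B$ is counted with probability at least $\lambda'|\Delta|/n$, by (2). An agent in $B$ is counted if $L_i$ is the single rejection of a member of $U\cap S$ and $L_i^U$ is empty. This has probability at least $|U\cap S|\cdot(\beta p_0/n)\cdot p_0\ge\varphi$. Therefore
$$\mathbb EX\ge(1-t)\lambda'|\Delta|+\varphi T/2.$$
The event on the right side of Lemma 1 implies $X\le|\Delta|+2\delta_nn$. As $X$ is a sum of independent indicators, $\mathbb E\theta^X\le e^{-(1-\theta)\mathbb EX}$. Markov's inequality and the choice of $t$ give
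$$\Pr[X\le|\Delta|+2\delta_nn]\le\theta^{-|\Delta|-2\delta_nn}e^{-(1-\theta)\mathbb EX}\le e^{-(1-\theta)\varphi T/2+o(n)}.$$
The prefactor in Lemma 1 is $e^{o(n)}$, because $\delta_n\to0$. Adding the exceptional events, we obtain
$$\Pr[\text{all }T\text{ steps are smooth}]\le e^{-\kappa n}+e^{-T}+e^{-(1-\theta)\varphi T/2+o(n)}.$$
Here $\kappa n\ge T$, and $T$ is linear in $n$. By (3),
$$1-2\liminf\pi_n\le e^{-(1-\theta)\varphi/2}\le1-(1-\theta)\varphi/4.$$
The lemma follows with $\gamma=(1-\theta)\beta p_0^2/16$. ∎

We now use incentives. The next lemma shows that an agent faces essentially one offer, which she takes or leaves.

**Lemma 4.** *Let $i$ be a uniformly random agent, and fix $\zeta>0$. Whp:*

*(a) $i\in M(I)$ if and only if $L_i$ accepts $M(I^i)$.*

*(b) If $i\in M(I)$, then $|M(I)\triangle M(I^i)|\le\zeta n$.*

*Proof.* By Lemma 2(a) and emptying, both $|M(I)|/n$ and $|M(I^i)|/n$ converge to $x$ in probability. In particular, $\Pr[i\in M(I)]\to x$. Given $i$, the list $L_i$ is independent of $I^i$, so also
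$$\Pr[L_i\text{ accepts }M(I^i)]\to f(x)=x.$$
By emptying, $i$ is whp stable in the instance $I^i$, which means that $i\in M(I^i)$. In that case, if $L_i$ accepts $M(I^i)$ but $i\notin M(I)$, she gains by reporting the empty list. This has probability $o(1)$. So the second event in (a) is contained in the first, up to probability $o(1)$. Their probabilities have the same limit, which proves (a).

For (b), let $I'$ be $I$ with $L_i$ replaced by an independent copy $L'$. Consider the event that $i\in M(I)$ and $L'$ is the single rejection of a member of $M(I^i)\setminus M(I)$. On this event $L'$ does not accept $M(I^i)$. Part (a), applied to $I'$, then gives $i\notin M(I')$, except with probability $o(1)$. But $L'$ accepts $M(I)$, so at $I'$ agent $i$ becomes happy by reporting $L_i$. The event therefore has probability $o(1)$.

Given $(I,i)$ with $i\in M(I)$, the same event has probability at least $\beta p_0|M(I^i)\setminus M(I)|/n$. Hence $\mathbf 1\{i\in M(I)\}\,|M(I^i)\setminus M(I)|/n$ tends to zero in probability. The sizes of the two invitations differ by $o(n)$ whp, so (b) follows. ∎

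Lemma 4 says nothing about how the outcome depends on an *uninvited* agent's report. We constrain this by looking at two agents together.

**Lemma 5.** *For every $m\ge2$, $\ \limsup\pi_n\le2b_m$.*

*Proof.* Let $i,j$ be distinct uniformly random agents. Write
$$S=M(I),\qquad S_i=M(I^i),\qquad S_j=M(I^j),\qquad S_{ij}=M\big((I^i)^j\big).$$
We claim that
$$\Pr[\,j\in S_i,\ i\in S_j,\ i\notin S\,]\to0. \tag{4}$$
Fix $\zeta>0$. By Lemma 4 and emptying, the following implications hold whp.

- If $j\in S_i$, then $|S_i\triangle S_{ij}|\le\zeta n$. This is part (b) for $(I^i,j)$.
- If $i\in S_j$, then $L_i$ accepts $S_{ij}$. This is part (a) for $(I^j,i)$.
- If $i\notin S$, then $L_i$ does not accept $S_i$. This is part (a) for $(I,i)$.

When all three conclusions hold, $L_i$ names a member of $S_i\triangle S_{ij}$, and this set has size at most $\zeta n$. The set does not depend on $L_i$, so this has probability at most $c\zeta$. As $\zeta$ is arbitrary, (4) follows.

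Suppose that $i,j\in P_I$. Except with probability $o(1)$, Lemma 4(b) shows that neither lies in $S$, and then (4) shows that $j\notin S_i$ or $i\notin S_j$. By symmetry,
$$\Pr[i,j\in P_I]\le2\Pr\big[i\in P_I,\ j\in Q_I\setminus(S\cup S_i)\big]+o(1).$$
Whp, both $S$ and $S_i$ are $(\delta_n+1/n)$-stable for $I$. If $i\in P_I$, they differ in more than $Dn/4$ agents. For any fixed $\eta<D/4$, Lemma 2(b) then gives $|Q_I\setminus(S\cup S_i)|\le(b_m+\eta)n$, except with probability $o(1)$. Given $(I,i)$, the agent $j$ is uniform on $N\setminus\{i\}$. So the right side is at most $2(b_m+\eta)\pi_n+o(1)$.

By Jensen's inequality, the left side is at least $\pi_n^2-o(1)$. Thus $\limsup\pi_n\le2(b_m+\eta)$, and we let $\eta\to0$. ∎

*Proof of Theorem 2.* Lemmas 3 and 5 give, for every $m\ge2$,
$$\gamma\,(1-x)^m\le2\beta e^{-c}(1-2x+y)^m.$$
The constant $\gamma$ does not depend on $m$. By (1), the inequality fails for large $m$, a contradiction. ∎

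The proof can be read as follows. When $\lambda>1$, a change in one agent's status upsets more than one other agent on average. The organizer cannot always repair the invitation locally, and must often switch to a distant one. This forces the number of pivotal probes to be at least a fixed multiple of the number of uninvited probes. Incentives require that, of two pivotal probes, at least one stays out after the switch caused by the other. But a probe stays out of two distant invitations only if her picky enemy attends both, and for large $m$ this is too rare.

The lies used in the proof all take an agent from being uninvited to being happy. They remain profitable if agents also rank acceptable invitations by size, as simple preferences in [1] allow. By averaging, Theorem 2 also covers randomized mechanisms whose coin flips are revealed before agents report.

#### 3.4.4 Easiness Result (Deterministic Mechanism)

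The following mechanism shows that the condition $\lambda>1$ cannot be weakened.

> **Mechanism 1** (parameter $t$).
> 1. Set $S_0=\{1,\dots,\lfloor xn\rfloor\}$.
> 2. For $k=1,\dots,t$, set $S_k=\Phi_I(S_{k-1})$, where $I$ is the reported instance.
> 3. Return $S_t$.

For fixed $t$, it runs in time linear in the size of the input.

**Theorem 3.** *Let $\lambda\le1$. For every $\eta>0$ there is $t$ such that Mechanism 1 has $\operatorname{inst}+\operatorname{man}\le\eta$ for all large $n$. If $t$ grows slowly enough with $n$, both quantities tend to zero.*

*Proof.* Fix $t$, and put $S_{t+1}=\Phi_I(S_t)$. Starting from a uniformly random agent $i$, explore the agents she names, the agents they name, and so on, to depth $t+1$. The exploration converges in law to a tree in which every vertex has independent Poisson numbers of friends and enemies, with means $\alpha$ and $\beta$. In the limit, each vertex lies in $S_0$ independently with probability $x$.

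Since $f(x)=x$, induction gives $\Pr[i\in S_k]\to x$ for each $k$. Let $z_k=\lim\Pr[i\in S_k\cap S_{k+1}]$, so that $z_0=x^2$. An agent lies in $S_{k+1}\cap S_{k+2}$ exactly when all her friends lie in $S_k\cap S_{k+1}$ and none of her enemies lies in $S_k\cup S_{k+1}$. Hence $z_{k+1}=g(z_k)$. As $\lambda\le1$, this sequence increases to $x$. The instability is $\Pr[i\in S_t\triangle S_{t+1}]$, which tends to $2(x-z_t)$.

Whp the exploration does not return to $i$. Then her report does not affect which of her true friends and enemies lie in $S_t$, and so it does not affect whether her true list accepts the outcome. If the list does not accept it, no report makes her happy. If it does and she is stable, she is already happy. Thus $\operatorname{man}\le\operatorname{inst}+o(1)$, and it suffices to choose $t$ with $4(x-z_t)<\eta$. ∎

#### 3.4.5 Easiness Result (Randomized Mechanism)

Randomization removes the threshold. Fix $\varepsilon\in(0,1/2)$ and positive integers $r,K$. Draw an arc $i\to j$ when $i$ names $j$, and let $C$ be the set of agents on directed cycles of length at most $r$. In the looped instance, a loop counts as a cycle of length one.

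Put $\psi_i(S)=\varepsilon$ if $i$ is unstable at $S$, and $\psi_i(S)=1-\varepsilon$ otherwise. Define
$$w(S)=\mathbf 1\{|C|\le K,\ S\cap C=\emptyset\}\prod_{i\notin C}\psi_i(S),\qquad Z=\sum_{S\subseteq N}w(S).$$
Let $\bar Z$ be the expectation of $Z$ in the looped instance. This number does not depend on the reports.

> **Mechanism 2** (parameters $\varepsilon,r,K$).
> 1. Compute the weights $w(S)$ from the reported instance.
> 2. Return each $S$ with probability $w(S)/\max\{Z,\bar Z\}$.
> 3. With the remaining probability, return $\emptyset$.

**Theorem 4.** *For all $\alpha\ge0$, $\beta>0$ and $\varepsilon\in(0,1/2)$, there are $r,K$ such that Mechanism 2 has $\operatorname{inst}\le4\varepsilon+o(1)$ and $\operatorname{man}\le2\varepsilon+o(1)$. If $\varepsilon$ decreases slowly enough with $n$, both quantities tend to zero.*

The floor $\bar Z$ stops an agent from profiting by shrinking the denominator. It costs little, because $Z$ is concentrated once the agents on short cycles are excluded.

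**Lemma 6.** *For every $\varepsilon\in(0,1/2)$ and $\eta>0$ there are $r,K$ such that $\bar Z$ has a positive limit and, in the looped instance, $\operatorname{Var}Z\le\eta\bar Z^2$ for large $n$.*

*Proof.* We compute $\mathbb EZ^k$ for $k=1,2$. Regard $(S_1,\dots,S_k)$ as a labeling $\tau$ with labels in $\Sigma=\{0,1\}^k$, and let $\nu$ be its empirical distribution. Let $a_i\in\Sigma$ record which of the $k$ invitations $L_i$ accepts. Write $\psi(\sigma\mid a)$ for the probability that flipping each bit of $a$ independently with probability $\varepsilon$ produces $\sigma$. Then $\prod_j\psi_i(S_j)=\psi(\tau_i\mid a_i)$.

The flipped acceptance vector of a free list has law $\Gamma_n(\nu)=\Gamma(\nu)+O(1/n)$. Here $\Gamma(\nu)$ is its law when the list names independent Poisson numbers of friends and enemies of each label $\sigma$, with means $\alpha\nu_\sigma$ and $\beta\nu_\sigma$.

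**Step 1: the fixed point of $\Gamma$.** Use the coordinate $s$ when $k=1$, and the coordinates $(s,s',z)$ of Section 3.1 when $k=2$. The map $\Gamma$ acts on $s$, and likewise on $s'$, by
$$s\mapsto\varepsilon+(1-2\varepsilon)f(s).$$
This function is convex, and lies above the diagonal at $0$ and below it at $1$. It has a unique fixed point $x_\varepsilon$, where its slope is some $\rho_1<1$. On $z$, the map acts by
$$z\mapsto\varepsilon^2+\varepsilon(1-2\varepsilon)\big(f(s)+f(s')\big)+(1-2\varepsilon)^2G(s,s',z).$$
For $s=s'=x_\varepsilon$ this function is increasing, convex and positive, and at $z=x_\varepsilon$ it equals $x_\varepsilon-\varepsilon+\varepsilon^2<x_\varepsilon$. It has a unique fixed point in $[0,x_\varepsilon]$, with slope $\rho_2\in(0,1)$.

Together with Brouwer's theorem, this shows that $\Gamma$ has exactly one fixed distribution $\mu$. All entries of $\mu$ are at least $\varepsilon^k$. The Jacobian $J$ of $\Gamma$ at $\mu$ is triangular. Its eigenvalues are $\rho_1$ when $k=1$, and $\rho_1,\rho_1,\rho_2$ when $k=2$.

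**Step 2: the sum with no agents excluded.** Grouping labelings by $\nu$ gives
$$A_k:=\sum_\tau\mathbb E\prod_{i\in N}\psi(\tau_i\mid a_i)=\sum_\nu\Pr\big[\operatorname{Multinomial}(n,\Gamma_n(\nu))=n\nu\big].$$
By Hoeffding's inequality, the terms outside any fixed neighborhood of $\mu$ have exponentially small total.

Write $\nu=\mu+v/\sqrt n$ and $d=2^k-1$. For bounded $v$, the local limit theorem shows that the term is $n^{-d/2}(\mathcal N((\mathrm{Id}-J)v)+o(1))$, where $\mathcal N$ is the limiting Gaussian density of a multinomial with parameter $\mu$. The matrix $\mathrm{Id}-J$ is invertible. So near $\mu$, Stirling's formula and Pinsker's inequality bound the term by $C_1n^{-d/2}e^{-|v|^2/C_1}$ for a constant $C_1$. The sum is thus a dominated Riemann sum, and
$$A_k\to\int_{\mathbb R^d}\mathcal N((\mathrm{Id}-J)v)\,dv=\frac1{\det(\mathrm{Id}-J)}.$$

**Step 3: short cycles.** Give a pair $(I,\tau)$ the probability $\Pr[I]\prod_i\psi(\tau_i\mid a_i)/A_k$, and write $\mathbb E^*$ for expectation under this law. Then
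$$\mathbb EZ^k=A_k\,\mathbb E^*\Big[\mathbf 1\{|C|\le K\}\prod_{i\in C}\frac{\mathbf 1\{\tau_i=0\}}{\psi(\tau_i\mid a_i)}\Big]. \tag{5}$$
Under this law $\nu\to\mu$ in probability, by Step 2. Given $\tau$, the lists are independent, and $L_i$ has density $\psi(\tau_i\mid a_i)/\Gamma_n(\nu)_{\tau_i}\le\varepsilon^{-k}$ with respect to a free list.

Let $p(a\mid\sigma)$ be the limiting law, at $\nu=\mu$, of the acceptance vector of a free list conditioned to name a given agent of label $\sigma$. Mark each cycle with the labels and acceptance vectors of its agents. The expected number of $\ell$-cycles with a distinguished first agent and marks $(\sigma_1,a_1),\dots,(\sigma_\ell,a_\ell)$ tends to
$$\prod_{j=1}^{\ell} n\mu_{\sigma_j}\cdot\frac cn\,p(a_j\mid\sigma_{j+1})\,\frac{\psi(\sigma_j\mid a_j)}{\mu_{\sigma_j}}=c^\ell\prod_{j=1}^\ell p(a_j\mid\sigma_{j+1})\,\psi(\sigma_j\mid a_j),$$
with indices modulo $\ell$.

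Disjoint cycles involve independent lists. A union of distinct overlapping cycles has more arcs than vertices, so by the density bound such unions contribute $O(1/n)$ to any fixed factorial moment. Hence the cycles of length at most $r$ are whp disjoint, and the counts of marked cycles converge to independent Poisson variables.

Define the stochastic matrix $H(\sigma,\sigma')=\sum_ap(a\mid\sigma)\psi(\sigma'\mid a)$. The total intensity of $\ell$-cycles is $c^\ell\operatorname{tr}(H^\ell)/\ell$. When each cycle is weighted by its factor in (5), all labels must be zero and the terms $\psi$ cancel, so the weighted intensity is $c^\ell/\ell$.

Differentiating a Poisson expectation with respect to its mean gives, at $\mu$,
$$\partial\Gamma_{\sigma'}/\partial\nu_\sigma=c\,\big(H(\sigma,\sigma')-\mu_{\sigma'}\big).$$
Thus $J$ is the action of $cH$ on row vectors with sum zero. The remaining eigenvalue of $H$ is $1$, so $c^\ell\operatorname{tr}(H^\ell)=c^\ell+\operatorname{tr}(J^\ell)$.

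For fixed $K$, the quantity inside (5) is bounded, so its expectation converges to the corresponding Poisson expectation. Letting $K\to\infty$, monotone convergence and the Poisson generating function give
$$\lim_{K\to\infty}\lim_{n\to\infty}\mathbb EZ^k=\frac{\exp\big(-\sum_{\ell=1}^r\operatorname{tr}(J^\ell)/\ell\big)}{\det(\mathrm{Id}-J)}>0.$$
In the ratio $\mathbb EZ^2/(\mathbb EZ)^2$, all factors involving $\rho_1$ cancel. Its iterated limit is $\exp(\sum_{\ell>r}\rho_2^\ell/\ell)$. Since $\rho_2<1$, the lemma follows by choosing $r$ large and then $K$ large. ∎

*Proof of Theorem 4.* Apply Lemma 6 with $\eta=p_0\varepsilon^3$. By Chebyshev's inequality, the random instance satisfies
$$(1-\varepsilon)\bar Z\le Z\le(1+\varepsilon)\bar Z \tag{6}$$
with probability at least $1-\varepsilon$. Note that (6) implies $|C|\le K$.

*Manipulability.* Assume (6), and let $i\notin C$. Let $w_i$ be the total weight, under truthful reports, of the invitations with which she is happy. If she tells the truth, she is happy with probability at least $w_i/((1+\varepsilon)\bar Z)$.

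A report that puts her on a cycle of length at most $r$ ensures that she is not invited. Any other report leaves $C$ unchanged and alters only her own factor $\psi_i$. On the invitations with which she is happy, that factor already has its largest value $1-\varepsilon$. So after any report she is happy with probability at most $w_i/\bar Z$, and her gain is at most $\varepsilon$. Thus $\operatorname{man}\le2\varepsilon+K/n$.

*Instability.* The product $\prod_{i\in N}\psi_i(S)$ is the probability of obtaining $S$ by flipping each agent's membership in $\Phi_I(S)$ independently with probability $\varepsilon$. The flipped agents are then exactly the unstable ones. In the looped instance, the joint law of the resulting set and the number of flips depends only on $|S|$. Summing over the sets of each size gives
$$\mathbb E\sum_{S\text{ not }2\varepsilon\text{-stable}}w(S)\le\varepsilon^{-K}(n+1)\Pr[\operatorname{Bin}(n,\varepsilon)>2\varepsilon n]=o(1).$$
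Since $\bar Z$ is bounded away from zero, line 2 of the mechanism returns such an invitation with probability $o(1)$. Under (6), line 3 is used with probability at most $\varepsilon$. Adding the probability that (6) fails gives $\operatorname{inst}\le4\varepsilon+o(1)$. ∎

Theorem 4 implies that $o(1)$-stable invitations exist whp for all $\alpha$ and $\beta>0$. A deterministic mechanism that ignores incentives can therefore have vanishing instability, and Theorem 2 describes a conflict between the two requirements.

Table 1 collects the results.

| Mechanisms | Incentive requirement | $\lambda\le1$ | $\lambda>1$ |
|---|---|---|---|
| Deterministic or randomized | Exactly strategy-proof | No (Theorem 1) | No (Theorem 1) |
| Deterministic | $\operatorname{man}\to0$ | Yes (Theorem 3) | **No (Theorem 2)** |
| Randomized | $\operatorname{man}\to0$ | Yes (Theorem 3) | **Yes (Theorem 4)** |

*Table 1: Whether the instability can tend to zero on random instances with fixed $\alpha\ge0$ and $\beta>0$.*

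## 4 Contributions and Future Work

We determined when the conflict between stability and incentives found by Lee and Shoham persists in large sparse random instances with agents who are indifferent to size. Under exact strategy-proofness it always persists. If a vanishing average gain is tolerated, deterministic mechanisms escape it exactly when $\lambda\le1$, and randomized mechanisms escape it at every density.

Several questions remain open. Mechanism 2 takes exponential time, and we do not know whether an efficient mechanism has the same guarantees when $\lambda>1$. Our proof of Theorem 2 gives no explicit value of $\delta_0$, and the behavior of the best constant near the threshold is unknown. The proof also uses empty lists, single rejections and arbitrarily large rejection sets, so it does not cover models in which everyone names the same number of agents. Finally, it would be interesting to find the corresponding threshold when agents also refuse events of certain sizes.

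## References

[1] H. Lee and Y. Shoham. Stable invitations. arXiv:1405.7751, 2014; *AAAI*, 2015.

[2] A. Darmann, E. Elkind, S. Kurz, J. Lang, J. Schauer and G. Woeginger. Group activity selection problem. *WINE*, 2012.

[3] H. Lee and V. Vassilevska Williams. Complexity of the stable invitations problem. *AAAI*, 2017.

[4] N. Immorlica and M. Mahdian. Marriage, honesty, and stability. *SODA*, 2005.

[5] F. Kojima and P. Pathak. Incentives and stability in large two-sided matching markets. *American Economic Review* 99, 2009.

[6] K. Kuwahara and T. Sugano. The limits of stability under group strategy-proofness. arXiv:2612.04968, 2026.

[7] E. Friedgut, G. Kalai, N. Keller and N. Nisan. A quantitative version of the Gibbard–Satterthwaite theorem for three alternatives. *SIAM Journal on Computing* 40, 2011.

[8] M. Isaksson, G. Kindler and E. Mossel. The geometry of manipulation: a quantitative proof of the Gibbard–Satterthwaite theorem. *Combinatorica* 32, 2012.

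[9] R. Karp and M. Sipser. Maximum matchings in sparse random graphs. *FOCS*, 1981.

[10] A. Holroyd and J. Martin. Galton–Watson games. *Random Structures & Algorithms* 59, 2021.

[11] B. Derrida and Y. Pomeau. Random networks of automata: a simple annealed approximation. *Europhysics Letters* 1, 1986.

[12] K. Wang, L. Wen and K. Mu. Random logic programs: linear model. arXiv:1406.6102, 2014.

[13] S. Marcus, A. M. Turner, G. Bunin and B. Derrida. Fixed points of Boolean networks with sparse connections. arXiv:2603.01008, 2026.

[14] D. Gamarnik and M. Sudan. Limits of local algorithms over sparse random graphs. *Annals of Probability* 45, 2017.

[15] D. Gamarnik, A. Jagannath and A. Wein. Low-degree hardness of random optimization problems. *FOCS*, 2020.

[16] B. Huang and M. Sellke. Strong low degree hardness for stable local optima in spin glasses. arXiv preprint, 2025.

[17] F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

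[18] R. Robinson and N. Wormald. Almost all cubic graphs are Hamiltonian. *Random Structures & Algorithms* 3, 1992.
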